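\documentclass{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\U}{\mathbb{U}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Normality of the GPI]{An Elementary Proof of the Asymptotic Normality
of the General Poverty Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lo's General Poverty Index (GPI) is the statistic
\begin{equation*}
GPI_n=\delta\Biggl(\frac1n\sum_{j=1}^{Q_n}c(n,Q_n,j)\,
d\Bigl(\frac{Z-Y_{j,n}}{Z}\Bigr)\Biggr),
\end{equation*}
where $Y_{1,n}\le\dots\le Y_{Q_n,n}$ are the sampled incomes not exceeding
the poverty line $Z$. Its asymptotic normality was obtained from weighted
Hungarian approximations. We derive it from one exact identity, the variance
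of a binomial variable and the central limit theorem for bounded i.i.d.\
variables. We also restore a factor missing from the original variance
formula. For a continuous $d$ of bounded variation, the proof needs no
regularity of the income distribution.
\end{abstract}

\maketitle

\section{Introduction}

Poverty is measured on samples, so a comparison between two regions or two
dates requires the sampling distribution of the index in use. Many indices are
in use, among them those of Sen \cite{sen}, Thon \cite{thon}, Kakwani
\cite{kakwani}, Clark, Hemming and Ulph \cite{chu}, Foster, Greer and
Thorbecke \cite{fgt}, and Shorrocks \cite{shorrocks}. Lo \cite{lo} gathered
them in one statistic, the General Poverty Index, and gave one limit theorem
for all of them.

His proof couples the uniform empirical and quantile processes with Brownian
bridges, by the weighted approximations of \cite{cchm}. It takes from Lo, Sall
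and Seck \cite{lss} an expansion in six terms and the control of its
remainders. Later work follows other routes, under other hypotheses, and also
aims at uniform results. Lo and Sall \cite{ls} represent the index by a
functional empirical process plus a residual process. In the recent account of
that method by Lo, Kpanzou and Da \cite{lkd}, the residual process is
linearized through the quantile process and the Bahadur--Kiefer theorem. Seck
and Lo \cite{sl} use bracketing entropy and the functional delta method.

The aim of this note is to prove the theorem of \cite{lo} with no coupling, no
quantile process and no limit theorem for processes. Even the
Glivenko--Cantelli theorem is not needed.

Let $Y_1,Y_2,\dots$ be independent incomes with distribution function $G$,
lower endpoint $y_0\ge0$ and quantile function
$G^{-1}(s)=\inf\{y:G(y)\ge s\}$. Let $G_n$ and $Y_{1,n}\le\dots\le Y_{n,n}$ be
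the empirical distribution function and the order statistics of the first $n$
incomes. For a poverty line $Z>0$, put
\begin{equation*}
p=G(Z)\in(0,1),\qquad p_n=G_n(Z),\qquad Q_n=np_n .
\end{equation*}
The index is $GPI_n=\delta(J_n)$, where
\begin{equation}\label{Jn}
J_n=\frac1n\sum_{j=1}^{Q_n}c(n,Q_n,j)\,d\Bigl(\frac{Z-Y_{j,n}}{Z}\Bigr).
\end{equation}
The weights $c(n,q,j)$, $1\le j\le n$, have a particular algebraic form in
\cite{lo}. That form plays no part in the limit theorem, and we leave them
arbitrary.

Our starting point is a classical device for $L$-statistics: after an
integration by parts, the statistic involves only the primitive of the weight
function, evaluated at the empirical distribution function. See Shorack
\cite{shorack}, Boos \cite{boos} and Serfling \cite[Chapter 8]{serfling}, and
Greselin, Puri and Zitikis \cite{gpz} for $L$-statistics in the measurement of
inequality. Boos's argument is the closest to ours, and for non-random weights
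Lemma \ref{lem} below belongs to this classical theory. What we add is to apply
the device to the random step function of the weights itself. This gives the
exact two-term identity \eqref{key}. One term is the subject of Lo's hypothesis
on the weights, and the other is handled by dominated convergence. The random
number of summands in \eqref{Jn} needs no separate treatment.

Section 2 recalls the usual indices. Section 3 states the results, Section 4
proves them, and Section 5 applies them to these indices.

\section{How the GPI includes the usual indices}

The following examples come from \cite{lo}. Unless stated otherwise, $\delta$
is the identity.

\subsection{The non-weighted indices}
Here $d(u)=u^\beta$. The Foster--Greer--Thorbecke (FGT) index has $\beta\ge0$
and $c=1$. The Clark--Hemming--Ulph (CHU) index has $\beta\ge1$,
$c(n,q,j)=(q/n)^{\beta-1}$ and $\delta(u)=u^{1/\beta}$.

\subsection{The weighted indices}
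Here $d(u)=u$. For $j\le q$, the weights of Shorrocks, Thon and Kakwani are
respectively
\begin{equation*}
\frac{2n-2j+1}{n},\qquad \frac{2(n-j+1)}{n+1},\qquad
\frac{q\,(q-j+1)^k}{\Phi_k(q)},
\end{equation*}
where $k\ge1$ and $\Phi_k(q)=\sum_{i=1}^q i^k$. Sen's index is Kakwani's with
$k=1$.

\section{Asymptotic normality of the GPI}

We list the hypotheses of \cite{lo}. They are written there in terms of
$1/F^{-1}(1-s)$, where $F$ is the distribution function of $1/(Y_1-y_0)$. This
is the quantile function of $Y_1-y_0$, so we write them in terms of $G^{-1}$.
Put $b=(Z-y_0)/Z$. The conditions on $d$, $G$ and $\delta$ are:
\begin{itemize}
\item[(D1)] $d$ is continuously differentiable on $(0,1)$.
\item[(D2)] $d(b)$ and $d'(b)$ are finite.
\item[(C1)] $G^{-1}$ is differentiable on $(0,1)$, with derivative $a$.
\item[(C2)] $a$ is continuous on an interval $[a',a'']\subset(0,1)$.
\item[(C3)] Near $0$, $|a|$ is dominated by a regularly varying function of
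exponent greater than $-3/2$.
\item[(E)] $\delta$ is continuously differentiable on $(0,\kappa]$ for some
$\kappa>0$.
\end{itemize}
Let $L_n(s)=c(n,Q_n,j)$ for $(j-1)/n<s\le j/n$, and let $\|\cdot\|$ be the
supremum norm. The conditions on the weights are:
\begin{itemize}
\item[(W1)] $\|L_n\|\le M$ for a constant $M$, and $L_n$ converges pointwise,
in probability, to a continuous function $L$ on $(0,1)$.
\item[(W2)] For some function $\gamma$ on $(0,1)$,
\begin{equation*}
\varepsilon_n:=\bigl\|\sqrt n\,(L_n-L)-\sqrt n\,(p_n-p)\,\gamma\bigr\|=o_P(1).
\end{equation*}
\item[(W3)] $L$ is non-negative and of class $C^1$ on $(0,1)$.
\end{itemize}
Finally, for $0<s\le p$, put
\begin{equation*}
f(s)=d\Bigl(\frac{Z-G^{-1}(s)}{Z}\Bigr),\qquad
h(s)=a(s)\,d'\Bigl(\frac{Z-G^{-1}(s)}{Z}\Bigr),\qquad m(s)=L(s)f(s),
\end{equation*}
and let
\begin{equation*}
D=\int_0^pL(s)f(s)\,ds,\qquad \mu=\int_0^p\gamma(s)f(s)\,ds .
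\end{equation*}

\begin{theorem}[{\cite[Theorem 1]{lo}}, with the variance corrected]\label{main}
Under {\rm(C1--3)}, {\rm(D1--2)} and {\rm(W1--3)}, we have
$\sqrt n\,(J_n-D)\to\mathcal N(0,\vartheta^2)$ in law, where
\begin{equation}\label{var}
\vartheta^2=\theta^2+(m(p)+\mu)^2\,p(1-p)
+\frac{2(m(p)+\mu)(1-p)}{Z}\int_0^psL(s)h(s)\,ds
\end{equation}
and
\begin{equation*}
\theta^2=Z^{-2}\int_0^p\!\!\int_0^pL(s)L(t)h(s)h(t)(s\wedge t-st)\,ds\,dt .
\end{equation*}
If also {\rm(E)} holds and $0<D<\kappa$, then
$\sqrt n\,(GPI_n-\delta(D))\to\mathcal N(0,\vartheta^2\delta'(D)^2)$ in law.
\end{theorem}

\begin{remark}[Endpoints]\label{ends}
The statement involves $L(p)$, which presupposes $0<p<1$. It also involves
values of $d$ and $d'$ at the ends of $(0,1)$, and these are read as one-sided
limits. This applies to (D2) when $b=1$, and to $m(p)=L(p)d(0)$, where
$d(0)=d(0+)$ is finite. Some such reading is necessary: $d(u)=1/u$ with $c=1$
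and uniform incomes gives $D=\infty$.

Nothing is assumed about $d'$ at $0$. We set $h(s)=0$ when $G^{-1}(s)=Z$. If
$d'$ is not integrable at $0$, the integrals containing $h$ are improper: their
upper limit $r$ increases to $G(Z-)$. We prove that they converge.
\end{remark}

\begin{remark}[The correction]
The factor $1-p$ in the last term of \eqref{var} is absent from the statement
in \cite{lo}, although it appears in that paper's formula for the Kakwani
class. It cannot be omitted. Take incomes uniform on $(0,1)$, $Z=1/2$, $c=1$
and $d(u)=1+u$. Then $J_n$ is the mean of the i.i.d.\ variables
$(2-2Y_i)\ind\{Y_i\le1/2\}$, whose variance is $7/6-9/16=29/48$. Formula
\eqref{var} gives $5/48+1/4+1/4=29/48$. Without the factor it gives $41/48$.
\end{remark}

Conditions (C2) and (C3) will not be used. When $d$ has bounded variation, as
in all the examples of Section 2, the proof needs still less.

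\begin{theorem}\label{free}
Assume only {\rm(W1--2)} and that $d$ is continuous and of bounded variation on
$[0,b]$. Then $f(s)=\nu([s,p])$ for a finite signed measure $\nu$ on $(0,p]$,
and $\sqrt n\,(J_n-D)\to\mathcal N(0,\Var\psi(U))$ in law, where $U$ is uniform
on $(0,1)$ and
\begin{equation*}
\psi(u)=\Bigl(\mu+\int_{[u,p]}L\,d\nu\Bigr)\ind\{u\le p\}.
\end{equation*}
\end{theorem}

\section{Proofs of the results}

We may take $Y_i=G^{-1}(U_i)$ with $U_1,U_2,\dots$ independent and uniform on
$(0,1)$. Let $\U_n$ and $U_{j,n}$ be the empirical distribution function and
the order statistics of $U_1,\dots,U_n$, and let
$\alpha_n(t)=\sqrt n\,(\U_n(t)-t)$. Since $Y_i\le Z$ exactly when $U_i\le p$, we
have $p_n=\U_n(p)$. Thus $J_n$, $D$ and $\mu$ are the values at $g=f$ of the
linear functionals
\begin{equation*}
J_n(g)=\frac1n\sum_{j=1}^{Q_n}c(n,Q_n,j)\,g(U_{j,n}),\qquad
D(g)=\int_0^pLg,\qquad \mu(g)=\int_0^p\gamma g .
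\end{equation*}

The function $\gamma$ is automatically bounded and Borel. Indeed, for each
$\epsilon>0$ the event $\{\varepsilon_n\le\epsilon,\ |\alpha_n(p)|\ge1\}$ has
positive probability for large $n$. On it, $\gamma$ is uniformly within
$\epsilon$ of the bounded Borel function $\sqrt n\,(L_n-L)/\alpha_n(p)$. Hence
(W2) gives
\begin{equation}\label{rate}
\sqrt n\,\|L_n-L\|=O_P(1).
\end{equation}

\subsection{The expansion}
We write $\Delta_p$ for the unit mass at $p$.

\begin{lemma}\label{lem}
Assume {\rm(W1--2)}. Let $g(s)=\nu([s,p])$, where $\nu$ is a finite signed
measure on $(0,p]$, and put $\lambda=L\,\nu+\mu(g)\Delta_p$. Then
\begin{equation}\label{exp}
\sqrt n\,(J_n(g)-D(g))=\int\alpha_n\,d\lambda+o_P(1),
\end{equation}
and this sequence is asymptotically normal with mean $0$ and variance
\begin{equation}\label{cov}
\Var\lambda([U_1,p])=\iint(s\wedge t-st)\,\lambda(ds)\,\lambda(dt).
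\end{equation}
\end{lemma}

\begin{proof}
For $t\le p$, the indices $j$ with $U_{j,n}\le t$ are $1,\dots,n\U_n(t)$.
Therefore
\begin{equation*}
J_n(g)=\int\frac1n\sum_{j=1}^{n\U_n(t)}c(n,Q_n,j)\;\nu(dt)
=\int\Bigl(\int_0^{\U_n(t)}L_n(s)\,ds\Bigr)\nu(dt).
\end{equation*}
Cut the inner integral at $s=t$. By Fubini's theorem, the part from $0$ to $t$
contributes $\int_0^pL_ng$. The part from $t$ to $\U_n(t)$ equals
$(\U_n(t)-t)\bar L_n(t)$, where
$\bar L_n(t)=\int_0^1L_n\bigl(t+x(\U_n(t)-t)\bigr)dx$ is the average of $L_n$
between these two points. We obtain the identity
\begin{equation}\label{key}
\sqrt n\,(J_n(g)-D(g))
=\int_0^p\sqrt n\,(L_n-L)\,g\,ds+\int\bar L_n\,\alpha_n\,d\nu .
\end{equation}

By (W2), the first term is $\mu(g)\alpha_n(p)+o_P(1)$. For the second, fix
$t\in(0,p]$. In probability, $\U_n(t)\to t$ and $\|L_n-L\|\to0$. As $L$ is
continuous at $t$, it follows that $\bar L_n(t)\to L(t)$ in probability, and
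hence in mean square, both being bounded by $M$. Since
$E\alpha_n(t)^2=t(1-t)\le1$, the Cauchy--Schwarz inequality and dominated
convergence give
\begin{equation*}
E\Bigl|\int(\bar L_n-L)\,\alpha_n\,d\nu\Bigr|
\le\int\Bigl(E\bigl(\bar L_n(t)-L(t)\bigr)^2\Bigr)^{1/2}|\nu|(dt)
\longrightarrow0 .
\end{equation*}
This proves \eqref{exp}.

Finally, $\int\alpha_n\,d\lambda$ is $n^{-1/2}$ times the sum of the $n$
bounded, centered, i.i.d.\ variables $\int(\ind\{U_i\le t\}-t)\,\lambda(dt)$.
Their variance is \eqref{cov} by Fubini's theorem, and the central limit
theorem applies.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{free}]
The function $G^{-1}$ is non-decreasing and left-continuous, and it maps
$(0,p]$ into $[y_0,Z]$. So $f$ is left-continuous and of bounded variation,
that is, $f(s)=\nu([s,p])$ with $\nu$ finite. Apply Lemma \ref{lem}.
\end{proof}

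\begin{proof}[Proof of Theorem \ref{main}]
A monotone function that is differentiable everywhere is locally absolutely
continuous (see \cite[Theorem 7.21]{rudin}). By (C1) this applies to $G^{-1}$,
which runs continuously from $y_0$ to $Z$ on $(0,p]$. Suppose that $d'$ is
integrable on $(0,b)$; the other case is settled in Section \ref{trunc}. The
substitution $u=(Z-G^{-1}(t))/Z$ gives
\begin{equation*}
\int_0^p|h|=Z\int_0^b|d'|<\infty,\qquad f(s)=f(p)+Z^{-1}\int_s^ph(t)\,dt .
\end{equation*}
Thus Lemma \ref{lem} applies to $f$, with
\begin{equation*}
\nu=Z^{-1}h\,dt+f(p)\Delta_p,\qquad
\lambda=Z^{-1}Lh\,dt+(m(p)+\mu)\Delta_p .
\end{equation*}
Since $s\wedge p-sp=s(1-p)$ for $s\le p$, expanding \eqref{cov} gives
\eqref{var}.

The assertion on $GPI_n$ follows from the one on $J_n$, because
$\delta(J_n)-\delta(D)=(\delta'(D)+o_P(1))(J_n-D)$.
\end{proof}

\subsection{The case of a non-integrable derivative}\label{trunc}
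Condition (D1) also admits functions of infinite variation, such as
$d(u)=u\sin(1/u)$. No monotone $d$ is of this kind, but a truncation covers
this last case.

Here $b>0$, so $p_0=G(Z-)>0$. For $p_0/2\le r<p_0$, put
\begin{equation*}
f_r(s)=f(s\wedge r),\qquad e_r=f-f_r,\qquad \eta_r=\|e_r\|.
\end{equation*}
The function $f$ is continuous on $(0,p]$ and constant on $[p_0,p]$, so
$\eta_r\to0$ as $r\uparrow p_0$. Since $L$ is bounded and $C^1$, there is a
constant $K$ such that
\begin{equation}\label{lip}
|L(s)-L(u)|\le K|s-u|\qquad(0<s<1,\quad p_0/2\le u\le p).
\end{equation}

As $d'$ is bounded on compact subsets of $(0,b]$, the preceding proof applies
to $f_r$. It gives
$\sqrt n\,(J_n(f_r)-D(f_r))\to\mathcal N(0,\vartheta_r^2)$. Here
$\vartheta_r^2$ is \eqref{var} with $h$ replaced by $h\ind_{(0,r)}$ and with
$m(p)+\mu$ replaced by $L(p)f(r)+\mu(f_r)$, which tends to $m(p)+\mu$. The
quantity $Z^{-1}\int_0^rsL(s)h(s)\,ds$ and the truncated $\theta^2$ are the mean
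and the variance of $H_r(U_1)$, where $H_r(u)=Z^{-1}\int_{u\wedge r}^rLh$. For
$r\le u\le v<p_0$, integration by parts gives
\begin{equation*}
\Bigl|Z^{-1}\int_u^vLh\Bigr|
=\Bigl|L(u)e_r(u)-L(v)e_r(v)+\int_u^vL'e_r\Bigr|\le(2M+K)\eta_r .
\end{equation*}
So $H_r$ converges uniformly as $r\uparrow p_0$. Hence the improper integrals
of Remark \ref{ends} exist, and $\vartheta_r^2\to\vartheta^2$.

It remains to bound the contribution of $e_r$. The i.i.d.\ average
$S_n=n^{-1}\sum_{i\le n}L(U_i)e_r(U_i)\ind\{U_i\le p\}$ has mean $D(e_r)$ and
variance at most $M^2\eta_r^2/n$. Put $s_j=j/(n+1)$, so that
$c(n,Q_n,j)=L_n(s_j)$. Since $e_r$ vanishes on $(0,p_0/2]$, \eqref{lip} gives
\begin{equation*}
|J_n(e_r)-S_n|\le\eta_r\Bigl(\|L_n-L\|+\frac Kn\sum_{j=1}^n|U_{j,n}-s_j|\Bigr).
\end{equation*}
The beta variable $U_{j,n}$ has mean $s_j$ and variance
$s_j(1-s_j)/(n+2)\le1/n$. Therefore
\begin{equation*}
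\sqrt n\,|J_n(e_r)-D(e_r)|\le\eta_r\sqrt n\,\|L_n-L\|+R_{n,r},
\qquad E|R_{n,r}|\le(M+K)\eta_r .
\end{equation*}
By \eqref{rate} and Markov's inequality, the right side tends to $0$ in
probability as $r\uparrow p_0$, uniformly in $n$. Letting first $n\to\infty$
and then $r\uparrow p_0$ in the characteristic function of $\sqrt n\,(J_n-D)$,
we obtain the limit $\mathcal N(0,\vartheta^2)$. \qed

\section{Asymptotic normality of particular indices}

We apply Theorem \ref{free}, so $G$ is arbitrary. Suppose that the weights are
bounded and that
\begin{equation}\label{ell}
\|L_n-\ell(p_n,\cdot)\|=O_P(1/n),
\end{equation}
where $\ell(x,s)$ and $\partial_x\ell(x,s)$ are continuous for $x$ near $p$ and
$0\le s\le1$. By the mean value theorem, (W1--2) hold with $L=\ell(p,\cdot)$ and
$\gamma=\partial_x\ell(p,\cdot)$. If $L$ is $C^1$, Fubini's theorem gives
\begin{equation}\label{psi}
\psi(u)=L(u)f(u)+\int_u^pL'f+\int_0^p\gamma f\qquad(u\le p).
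\end{equation}
Variance formulas of this density-free kind appear in \cite{ls,sl} for
continuous $G$.

\subsection{The FGT-like class}
For the FGT index, $\ell=1$ and $\psi=f$ on $(0,p]$. For the CHU index,
$\ell(x,s)=x^{\beta-1}$, so
\begin{equation*}
\psi(u)=p^{\beta-1}f(u)+(\beta-1)p^{\beta-2}\int_0^pf\qquad(u\le p).
\end{equation*}
If $D>0$, the CHU index $J_n^{1/\beta}$ has asymptotic variance
$\beta^{-2}D^{2/\beta-2}\Var\psi(U)$.

\subsection{The Shorrocks-like indices}
The weights of Shorrocks and of Thon satisfy \eqref{ell} with
$\ell(x,s)=2(1-s)$. For both,
\begin{equation*}
\psi(u)=2(1-u)f(u)-2\int_u^pf\qquad(u\le p).
\end{equation*}

\subsection{The Kakwani class}
The weights with $j>Q_n$ do not enter \eqref{Jn}, so we may choose them. Let
$\varphi$ be a compactly supported $C^1$ function on $\mathbb R$ equal to $x^k$
on $[0,1]$. Set $c(n,0,j)=0$ and
\begin{equation*}
c(n,q,j)=\frac{q^{k+1}}{\Phi_k(q)}\,\varphi\Bigl(1-\frac{j-1}{q}\Bigr)
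\qquad(q\ge1,\quad 1\le j\le n).
\end{equation*}
Since $q^{k+1}\le(k+1)\Phi_k(q)\le(q+1)^{k+1}$, these weights are bounded and
satisfy \eqref{ell} with $\ell(x,s)=(k+1)\varphi(1-s/x)$. So \eqref{psi} holds
with
\begin{equation*}
L(s)=(k+1)\Bigl(1-\frac sp\Bigr)^k,\qquad
\gamma(s)=k(k+1)\Bigl(1-\frac sp\Bigr)^{k-1}\frac{s}{p^2}\qquad(s\le p),
\end{equation*}
which are the functions given in \cite{lo}. For Sen's index the extended $L$
changes sign at $p$, which Theorem \ref{free} permits.

\section{Conclusion}

The asymptotic normality of the GPI rests on the identity \eqref{key} and the
ordinary central limit theorem. Conditions (C2) and (C3) are superfluous. For
the usual indices, (C1) serves only to write the variance in terms of $h$, and
normality holds as well for income distributions with atoms or gaps.

\end{document}
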